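# Self-concordant barriers for operator inequalities of finite Morse index

Claude

*Autonomous unpublished manuscript*

**Abstract** We construct self-concordant barriers with finite parameter for semidefinite programs that may have infinitely many variables and an operator constraint of infinite order. Consider a strictly feasible linear operator inequality on the unit ball of a Hilbert space, and suppose that the operator has at most $m\ge1$ negative eigenvalues at every point of the ball of radius two. We prove that a regularized determinant, plus a multiple of the logarithmic barrier of the ball, is a self-concordant barrier with parameter $O(m)$. The constant is absolute and the order is optimal. For a bounded, strictly feasible spectrahedron without a ball constraint, we show that a determinantal barrier with finite parameter exists exactly when the constraint is uniformly Fredholm. As an application, the optimal barrier parameter for positivity of a Schrödinger operator on the unit cube of dimension $d\in\{3,4\}$, over potentials of $L^2$-norm at most $\rho\ge1$, has order $\rho^{d/2}$.

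**Keywords** Semidefinite programming · Infinite-dimensional optimization · Self-concordant barriers · Regularized determinants · Interior point methods

**Mathematics Subject Classification** 90C22 · 90C48 · 90C51 · 47A53

## 1 Introduction

We consider the semidefinite program

$$\min\ \langle c,x\rangle\quad\text{s.t.}\quad S(x):=S_0+A(x)\succeq0,\qquad \|x\|\le1. \tag{1}$$

Here $x$ belongs to a real Hilbert space $E$, and $S(x)$ is a bounded self-adjoint operator on a Hilbert space $V$. The map $A$ is bounded and linear, and we call $S$ a *pencil*. Both $n=\dim E$ and $k=\dim V$ may be infinite. The ball can represent a trust region, a level set of a strongly convex quadratic cost, or a bound on the multipliers in a Lagrangian dual.

Gafour and Alzalg [1] end their study of multi-stage stochastic semidefinite optimization with a question. Is there a theory of self-concordance for infinite-dimensional semidefinite operators that gives a finite barrier parameter on worthwhile instances? They suggest regularized determinants as a tool and ask for an application. This paper gives such a theory.

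The classical bounds depend on a dimension. The log-determinant has parameter $k$, and the universal barrier has parameter $O(n)$ [2]. The combined volumetric barrier has parameter $O(\sqrt{nk})$ [2, 3], and the recent matrix Lee–Sidford barrier has parameter $n$ up to logarithmic factors [4]. None of these bounds is finite when $n=k=\infty$. Path following in Hilbert spaces was developed by Renegar [5], and Faybusovich and Tsuchiya [6] treated Jordan algebras of finite rank. The use of regularized determinants as barriers goes back to Faybusovich [7]. The standard one, Carleman's determinant, is defined for Hilbert–Schmidt perturbations of the identity.

We replace the order of the operator by its *Morse index*, the number of its negative eigenvalues. Suppose that (1) is strictly feasible and that the index of $S(x)$ is at most $m$ whenever $\|x\|\le2$. Theorem 4.1 then gives a barrier with parameter $O(m)$, and the short-step method needs $O(\sqrt m)$ Newton iterations per digit of accuracy. There is no compactness or summability assumption. The bound does not depend on $n$, $k$, $\|A\|$, or the conditioning of the strictly feasible point. One can always take $m\le k$, and $m$ can be much smaller than both $n$ and $k$.

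We also treat bounded, strictly feasible spectrahedra with no ball constraint. Theorem 5.1 characterizes those that have a determinantal barrier with finite parameter. Corollary 5.1 bounds the parameter by a polynomial in a Morse index.

Our determinant ignores all eigenvalues above a threshold. The difficulty is that an index bound does not limit how fast eigenvalues cross that threshold, and fast crossings destroy self-concordance. Lemma 4.1 shows that the fast motion can be removed by discarding $O(m)$ dimensions. It is a quantitative relative of Flanders' theorem on matrix spaces of bounded rank [8] and of Bang's plank lemma [9]. Its proof uses the maximal-volume idea [10]. Self-concordance of separable spectral functions was studied earlier by Peña and Sendov [11], in finite dimensions and without truncation.

We take $V$ to be complex, since complexification changes neither positivity nor eigenvalue counts. We write $X\succ0$ if $X\succeq\delta I$ for some $\delta>0$. For self-adjoint $X$, let $\mathsf n(X,t)$ be the rank of its spectral projection for $(-\infty,t)$. Equivalently, it is the largest dimension of a subspace on which $X-tI$ is negative definite. We set $\operatorname{ind}X:=\mathsf n(X,0)$. The operator and Hilbert–Schmidt norms are $\|X\|$ and $\|X\|_2$. For any bounded operator $X$, put

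$$\sigma_l(X):=\inf\{\|X-Y\|:\operatorname{rank}Y<l\},\qquad \|X\|_{(m)}:=\Big(\sum_{l\le m}\sigma_l(X)^3\Big)^{1/3}.$$

All constants in $O(\cdot)$ are absolute.

Section 2 defines the determinant, and Section 3 proves its self-concordance under explicit hypotheses. Section 4 derives those hypotheses from the index bound. Section 5 removes the ball. Section 6 gives the algorithm, Section 7 gives lower bounds and applications, and Section 8 concludes.

## 2 The regularized determinant

We make two assumptions on (1).

**Assumption 2.1** *There is a point $o$ with $\|o\|<1$ and $S(o)\succ0$.*

**Assumption 2.2** *For some integer $m\ge1$, we have $\operatorname{ind}S(x)\le m$ whenever $\|x\|\le2$.*

Under Assumption 2.1, the interior of the feasible set is $\{x:\|x\|<1,\ S(x)\succ0\}$. Both assumptions are unchanged when $S$ is replaced by $R^*SR$ with $R$ bounded and invertible. They hold, for example, if $S_0=I$ and $A$ is bounded from $E$ into any Schatten class of finite exponent. Unbounded operators are covered by taking $V$ to be their form domain, provided $A$ is bounded there.

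Fix a nonincreasing $C^\infty$ function $\eta$ on $(0,\infty)$ that equals $1$ on $(0,1/2]$ and $0$ on $[1,\infty)$. Define

$$\psi(\lambda):=-\int_\lambda^\infty\frac{\eta(t)}{t^2}\,dt,\qquad \varphi(\lambda):=-\int_\lambda^\infty\psi(t)\,dt .$$

Then $\varphi'=\psi$. The function $\varphi$ is nonnegative, nonincreasing and convex, and it vanishes on $[1,\infty)$. On $(0,1/2]$ it differs from $-\ln\lambda$ by an affine function. If $T\succ0$ and $\mathsf n(T,2)<\infty$, then $\operatorname{tr}\varphi(T)$ is a finite sum. Our regularized determinant is $\exp(-\operatorname{tr}\varphi(T))$.

We use two standard properties of singular values (see [12] for matrices; the min–max principle extends them to bounded operators):

$$\sigma_{i+j-1}(X+Y)\le\sigma_i(X)+\sigma_j(Y),\qquad \prod_{i\le l}\sigma_i(X)=\sup_{U,U'}|\det(U^*XU')|. \tag{2}$$

The supremum is over isometries $U,U':\mathbb C^l\to V$. We also need the matrix inequality

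$$|\operatorname{tr}(Y_1HY_2HY_3H)|\le\|Y_1\|\,\|Y_2\|\,\|Y_3\|\,\|H\|_{(m)}^3\quad\text{if some $Y_i$ has rank at most $m$.} \tag{3}$$

To see it, note that the product has rank at most $m$, so its trace is bounded by the sum of its $m$ largest singular values. Horn's inequality [12] bounds this sum by $\sum_{l\le m}\prod_i\sigma_l(Y_iH)$.

## 3 Self-concordance

We use the definition of Nesterov and Nemirovskii [2].

**Definition 3.1** *Let $\Omega$ be open and convex. A convex $C^3$ function $F:\Omega\to\mathbb R$ is a self-concordant barrier with parameter $\nu$ if it tends to infinity at the boundary of $\Omega$ and, for all $x\in\Omega$ and all $h$,*

$$|F'''(x)[h,h,h]|\le2\big(F''(x)[h,h]\big)^{3/2},\qquad (F'(x)[h])^2\le\nu F''(x)[h,h].$$

Write $\|h\|_x^2:=F''(x)[h,h]$ and $\omega(t):=t-\ln(1+t)$. The following facts [13, Chapter 4] concern restrictions of $F$ to lines, so they hold in any dimension.

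- (F1) If $\|h\|_x<1$, then $x+h\in\Omega$.
- (F2) If $x+h\in\Omega$, then $F(x+h)\ge F(x)+F'(x)[h]+\omega(\|h\|_x)$.
- (F3) If $y\in\overline\Omega$ and $0\le t<1$, then $F(x+t(y-x))\le F(x)-\nu\ln(1-t)$.

We first estimate the derivatives of the determinant for matrices.

**Lemma 3.1** *Let $T\succ0$ and $H$ be Hermitian matrices, with $\mathsf n(T,1)\le m$ and $m\ge1$. Put $g(t):=\operatorname{tr}\varphi(T+tH)$. There is an absolute constant $c_0$ such that, at $t=0$,*

$$g''\ge0,\qquad (g')^2\le m\,g'',\qquad |g'''|\le c_0\big(g''+\|H\|_{(m)}^2\big)^{3/2}. \tag{4}$$

**Proof:** Work in an eigenbasis of $T$, with eigenvalues $\lambda_i$. In terms of divided differences, the Daleckii–Krein formulas [12] give

$$g'=\sum_i\psi(\lambda_i)H_{ii},\qquad g''=\sum_{i,j}\psi[\lambda_i,\lambda_j]\,|H_{ij}|^2,\qquad g'''=2\sum_{i,j,l}\psi[\lambda_i,\lambda_j,\lambda_l]\,H_{ij}H_{jl}H_{li}.$$

All terms of $g''$ are nonnegative because $\psi$ is nondecreasing. Since $\eta$ is nonincreasing, $\psi(\lambda)^2\le\eta(\lambda)^2/\lambda^2\le\psi'(\lambda)$. At most $m$ terms of $g'$ are nonzero, so the Cauchy–Schwarz inequality gives $(g')^2\le mg''$.

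Let $Z_0$ and $Z_1$ be the spectral projections of $T$ for $(0,1/4]$ and $(1/4,1)$. We identify them with sets of indices. Put $Z:=Z_0+Z_1$, $G:=T^{-1/2}HT^{-1/2}$ and $N:=\|H\|_{(m)}$.

If $a\le1/4$, then $\psi[a,b]\ge1/(2ab)$ for every $b>0$. Indeed, $\psi[a,b]=1/(ab)$ for $b\le1/2$, and $\psi(b)-\psi(a)\ge1/a-2\ge1/(2a)$ for $b>1/2$. Hence

$$\|Z_0G\|_2^2\le2g'',\qquad \|G\|\le2\|Z_0G\|+\|Z_0^\perp GZ_0^\perp\|\le2\sqrt{2g''}+4N. \tag{5}$$

Only triples of indices that meet $Z$ contribute to $g'''$. On these triples we write

$$\psi[a,b,e]=-\frac1{abe}+\psi_1[a,b,e],\qquad \psi_1(\lambda):=\psi(\lambda)+\frac1\lambda .$$

The triples that meet a given index set split into three classes, according to the first position that lies in the set. Each class is a product of three index sets, so the sum over it is a trace.

Consider first the term $1/(abe)$. After a cyclic shift, each class of triples meeting $Z_0$ contributes $\operatorname{tr}(Z_0GQ_2GQ_3GZ_0)$, where $Q_2,Q_3$ are spectral projections. Its modulus is at most $\|Z_0G\|_2^2\|G\|$.

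Each class of triples that avoid $Z_0$ and meet $Z_1$ contributes

$$\operatorname{tr}(Q_1T^{-1}HQ_2T^{-1}HQ_3T^{-1}H).$$

Here $\|Q_iT^{-1}\|\le4$, and one of the $Q_i$ equals $Z_1$. By (3), the modulus is at most $64N^3$.

Now consider $\psi_1$. Its second derivative is smooth, vanishes for $\lambda\le1/2$, and equals $2/\lambda^3$ for $\lambda\ge1$. Extended by zero, it lies in $H^1(\mathbb R)$. Thus $\psi_1''(\lambda)=\int e^{\mathrm i\xi\lambda}w(\xi)\,d\xi$ for some $w\in L^1$. The Hermite–Genocchi formula gives

$$\psi_1[a,b,e]=\int_{\mathbb R}w(\xi)\int_\Delta e^{\mathrm i\xi(s_1a+s_2b+s_3e)}\,ds\,d\xi,$$

where $\Delta$ is the standard simplex, of area $1/2$. Each class of triples meeting $Z$ therefore contributes an integral of traces of the form (3), with $Y_i=Q_ie^{\mathrm i\xi s_iT}$. Its modulus is at most $\|w\|_{L^1}N^3/2$.

Adding these estimates and using (5), we get

$$|g'''|\le12g''\big(2\sqrt{2g''}+4N\big)+\big(384+3\|w\|_{L^1}\big)N^3,$$

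which proves (4). □

The next theorem gives an explicit barrier. Put $c_1:=(c_0+2)^2/4$.

**Theorem 3.1** *Let $T(x)=T_0+B(x)$ be a pencil such that $\Omega:=\{x:\|x\|<1,\ T(x)\succ0\}$ is nonempty. Suppose that, for some $m\ge1$ and $L\ge0$,*

$$\mathsf n(T(x),2)\le m\quad(x\in\Omega),\qquad \|B(h)\|_{(m)}\le L\|h\|\quad(h\in E). \tag{6}$$

*Then*

$$F(x):=c_1\Big(\operatorname{tr}\varphi(T(x))-(1+L^2)\ln(1-\|x\|^2)\Big) \tag{7}$$

*is a $C^\infty$ self-concordant barrier on $\Omega$ with parameter $c_1(m+1+L^2)$.*

**Proof:** Let $f(x):=\operatorname{tr}\varphi(T(x))$. Fix $x\in\Omega$, and choose $a\in(1,2)$ outside the spectrum of $T(x)$. By the Riesz formula, the spectral projection $P(y)$ of $T(y)$ for $(-\infty,a)$ is real analytic for $y$ near $x$. It has constant rank $j\le m$.

Let $U_0$ be an isometry from $\mathbb C^j$ onto the range of $P(x)$. Then

$$U(y):=P(y)U_0\big(U_0^*P(y)U_0\big)^{-1/2}$$

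is an analytic family of isometries onto the range of $P(y)$. We have $f(y)=\operatorname{tr}\varphi(U(y)^*T(y)U(y))$, so $f$ is $C^\infty$.

Next we show that $t\mapsto f(x+th)$ satisfies (4) with $H=B(h)$. Let $V'$ be the finite-dimensional span of the ranges of the Taylor coefficients of $U(x+th)$ up to order three. Orthonormalizing the cubic Taylor polynomial gives isometries $\tilde U(t)=U(x+th)+O(t^4)$ with range in $V'$.

Let $g(t)$ be $\operatorname{tr}\varphi$ of the compression of $T(x+th)$ to $V'$. By the min–max principle, compression cannot increase $\operatorname{tr}\varphi$. Hence

$$f(x+th)\ge g(t)\ge\operatorname{tr}\varphi\big(\tilde U(t)^*T(x+th)\tilde U(t)\big)=f(x+th)+O(t^4).$$

The two smooth functions $g(t)$ and $f(x+th)$ thus have the same first three derivatives at zero. Compression increases neither $\mathsf n(\cdot,1)$ nor singular values, so Lemma 3.1 gives (4) for $f$.

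The function $b(x):=-\ln(1-\|x\|^2)$ is a self-concordant barrier for the ball with parameter $1$, and $b''(x)[h,h]\ge\|h\|^2$. Put $\Lambda:=1+L^2$ and $\Psi:=f+\Lambda b$, and take derivatives along $h$. By (6), $\|B(h)\|_{(m)}^2\le\Lambda b''$. Therefore

$$|\Psi'''|\le(c_0+2)(\Psi'')^{3/2},\qquad (\Psi')^2\le(m+\Lambda)\Psi''.$$

Multiplying by $c_1$ gives the inequalities of Definition 3.1. Finally, $f$ and $b$ are nonnegative, and at each boundary point one of them tends to infinity. □

## 4 Scaling the constraint

We now find a congruence after which (6) holds with $L^2=O(m)$. The following lemma is the main step. Its bound must improve as $l$ grows, because Theorem 3.1 involves the sum of the cubes of $m$ singular values.

**Lemma 4.1** *Suppose that $m\ge1$ and $\sigma_{2m+1}(A(h))\le\|h\|$ for all $h\in E$. Then there is an orthogonal projection $\Pi$ with $\operatorname{rank}(I-\Pi)\le8m$ such that*

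$$\sigma_l(\Pi A(h)\Pi)\le15\sqrt{1+\frac{4m}l}\;\|h\|\qquad(h\in E,\ l\ge1). \tag{8}$$

**Proof:** Extend $A$ to the complexification of $E$ by $A(u+\mathrm iv):=A(u)+\mathrm iA(v)$. By (2),

$$\sigma_{4m+1}(A(z))\le\sqrt2\,\|z\|.$$

For unit vectors $z$, define

$$\Phi(z):=\prod_{i\ge1}\max\{1,\sigma_i(A(z))/2\}.$$

At most $4m$ factors differ from one, so $\Phi^*:=\sup\Phi$ is finite. By (2) and homogeneity,

$$|\det(U^*A(z)U')|\le2^p\,\Phi^*\|z\|^p \tag{9}$$

for every $z$, every $p\ge0$, and all isometries $U,U':\mathbb C^p\to V$.

Choose a unit vector $z_0$ with $\Phi(z_0)\ge\Phi^*/2$, and put $X:=A(z_0)$. Let $j\le4m$ be the number of singular values of $X$ that exceed $2$, and let $\Sigma$ be their diagonal matrix. They lie above the essential norm of $X$. Hence there are isometries $U_0,U_0':\mathbb C^j\to V$ with

$$XU_0'=U_0\Sigma,\qquad X^*U_0=U_0'\Sigma.$$

Let $W$ be the orthogonal complement of the ranges of $U_0$ and $U_0'$, and let $\Pi$ project onto $W$. Then

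$$\operatorname{rank}(I-\Pi)\le8m,\qquad \|\Pi X\Pi\|\le2,\qquad \det\Sigma\ge2^{j-1}\Phi^*.$$

Take a unit vector $z\perp z_0$ and isometries $U,U':\mathbb C^l\to W$. Multiplying $U$ and $U'$ by unitary matrices, we may assume that $U^*XU'=D=\operatorname{diag}(d_1,\dots,d_l)$ with $0\le d_i\le2$. For complex $t$,

$$M(t):=[U_0\ U]^*A(z_0+tz)[U_0'\ U']=\begin{bmatrix}\Sigma+tY_{00}&tY_{01}\\ tY_{10}&D+tY_{11}\end{bmatrix},$$

where the $Y_{ij}$ are the corresponding blocks of $A(z)$.

Consider the polynomial $q(t):=\det\big(M(t)-(0\oplus D)\big)$. Its last $l$ rows are divisible by $t$, and its coefficient of $t^l$ is $\det\Sigma\,\det Y_{11}$. Expanding in the entries of $D$ gives

$$q(t)=\sum_{J\subseteq\{1,\dots,l\}}\Big(\prod_{i\in J}(-d_i)\Big)\det M_J(t),$$

where $M_J(t)$ is $M(t)$ with the rows and columns $j+i$, $i\in J$, deleted. Inequality (9) applies to each of these minors, and $\|z_0+tz\|^2=1+|t|^2$. Therefore

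$$|q(t)|\le2^{j+2l}\,\Phi^*\,(1+|t|^2)^{(j+l)/2}.$$

Cauchy's coefficient estimate on the circle $|t|^2=l/(j+l)$ now yields

$$|\det Y_{11}|\le2\Big(4\sqrt e\,\sqrt{1+j/l}\Big)^l .$$

Take the supremum over $U,U'$ and use (2). Since $8\sqrt e<14$, we obtain

$$\sigma_l(\Pi A(z)\Pi)\le14\sqrt{1+4m/l}.$$

This bound is trivial if $\dim W<l$.

Finally, write any $h$ as $az_0+z'$ with $z'\perp z_0$. Then

$$\sigma_l(\Pi A(h)\Pi)\le2|a|+14\sqrt{1+4m/l}\,\|z'\|,$$

and (8) follows from the Cauchy–Schwarz inequality. □

We can now prove the main result.

**Theorem 4.1** *Under Assumptions 2.1 and 2.2, the interior of the feasible set of (1) has a self-concordant barrier with parameter $O(m)$. The barrier has the form (7), with $T(x)=R^*S(x)R$ for a fixed bounded invertible operator $R$.*

**Proof:** After a congruence by $S(o)^{-1/2}$, we may assume that $S(o)=I$. If $\|h\|\le1$, both operators $I\pm A(h)=S(o\pm h)$ have index at most $m$. Hence $\sigma_{2m+1}(A(h))\le\|h\|$ for all $h$. Let $\Pi$ be the projection from Lemma 4.1.

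If $\|x\|\le1$, then $\|\tfrac32x-\tfrac12o\|\le2$ and

$$S(x)-\tfrac13I=\tfrac23S\big(\tfrac32x-\tfrac12o\big).$$

Thus $\mathsf n(S(x),1/3)\le m$.

Choose $\varepsilon\in(0,1]$ with $3\varepsilon\|A\|\le1$, and put

$$Q:=\Pi+\varepsilon(I-\Pi),\qquad T(x):=6\,QS(x)Q.$$

The operator $Q$ is invertible, so $T(x)\succ0$ exactly when $S(x)\succ0$. The quadratic forms of $T(x)$ and $6S(x)$ agree on the range of $\Pi$, which has codimension at most $8m$. It follows that $\mathsf n(T(x),2)\le9m$ for $\|x\|\le1$.

The linear part of $T$ is $B(h)=6QA(h)Q$, and $\|QA(h)Q-\Pi A(h)\Pi\|\le\|h\|$. By (8), for $l\le9m$,

$$\sigma_l(B(h))\le96\sqrt{1+4m/l}\,\|h\|\le96\sqrt{13m/l}\,\|h\|.$$

Since $\sum_ll^{-3/2}$ converges, $\|B(h)\|_{(9m)}\le O(\sqrt m)\|h\|$. Theorem 3.1, applied with $9m$ in place of $m$, completes the proof. □

## 5 Bounded spectrahedra

In this section $E$ is any nonzero real Banach space. We assume that $C:=\{x:S(x)\succeq0\}$ is bounded and that $S(o)\succ0$ for some $o$. After a translation and a congruence, $S(x)=I+A(x)$. Boundedness of $C$ implies that $\|A(h)\|$ is an equivalent norm on $E$, and that $\alpha:=\sup_{x\in C}\|A(x)\|$ is finite and at least one.

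Call a function *determinantal* if it has the form

$$\operatorname{tr}\chi(S(x))+b(x),$$

where $\chi:(0,\infty)\to[0,\infty)$ is continuous, $\chi(0+)=\infty$, and $b$ is bounded below. This class contains the negative logarithms of Carleman's determinant and of the higher regularized determinants of even order $p$. For these, $\chi(\lambda)=\int_0^{1-\lambda}u^{p-1}(1-u)^{-1}du$.

**Theorem 5.1** *In this setting, the following are equivalent.*

*(a) The pencil is uniformly Fredholm on $C$: there are $m\ge1$ and $\gamma\in(0,1]$ such that $\mathsf n(S(x),\gamma)\le m$ for all $x\in C$.*

*(b) The interior of $C$ has a determinantal self-concordant barrier with finite parameter.*

*If (a) holds, then $E$ is isomorphic to a Hilbert space, and the parameter can be taken to be $O(\alpha^2m^4/\gamma^4)$.*

**Proof:** Assume (b), and let $F$ be the barrier. Choose $\gamma<1/2$ with $\chi\ge1$ on $(0,2\gamma)$. For $x\in C$, put $y:=(1-\gamma)x$, so that $S(y)=\gamma I+(1-\gamma)S(x)$. By (F3),

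$$\mathsf n(S(x),\gamma)\le\mathsf n(S(y),2\gamma)\le\operatorname{tr}\chi(S(y))\le F(0)+\nu\ln(1/\gamma)-\inf b .$$

This proves (a).

Now assume (a). If $\|A(h)\|\le1$, then $\pm h\in C$, and so $\sigma_{2m+1}(A(h))\le1-\gamma$. Put $\delta:=\gamma/(2m+2)$. Let $j$ be the largest integer in $\{1,\dots,2m+1\}$ for which some $X\in A(E)$ satisfies

$$\|X\|\le1,\qquad \sigma_j(X)\ge1-j\delta .$$

The value $1$ qualifies and $2m+1$ does not, so $1\le j\le2m$. Fix such an $X$. Since $1-j\delta>1-\gamma$, it has $j$ orthonormal eigenvectors whose eigenvalues have modulus at least $1-j\delta$. Let $P$ project onto their span. We claim that

$$\|YP\|\ge\frac\delta{12}\|Y\|\qquad(Y\in A(E)). \tag{10}$$

Suppose instead that $\|Y\|=1$ and $\|YP\|<\varepsilon:=\delta/12$. The operator $Y':=P^\perp YP^\perp$ satisfies $\|Y-Y'\|\le2\varepsilon$, so $\|Y'\|\ge2/3$. By continuity, there is $t\in[0,3]$ with $\|P^\perp XP^\perp+tY'\|=1$.

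The block-diagonal operator $X+tY'$ has norm one, and $\sigma_{j+1}(X+tY')\ge1-j\delta$. Hence $X':=(X+tY)/(1+6\varepsilon)$ belongs to $A(E)$ and satisfies

$$\|X'\|\le1,\qquad \sigma_{j+1}(X')\ge1-j\delta-12\varepsilon=1-(j+1)\delta.$$

This contradicts the choice of $j$ and proves (10).

By (10), the formula $|h|:=\|A(h)P\|_2/(2\alpha\sqrt{2m})$ defines an equivalent Hilbert norm on $E$. It satisfies $|x|\le1/2$ on $C$, and

$$\|A(h)\|\le O(\alpha m^{3/2}/\gamma)\,|h|.$$

Apply Theorem 3.1 with this norm and $T:=(2/\gamma)S$. Its domain $\Omega$ is the interior of $C$. Since $\|H\|_{(m)}\le m^{1/3}\|H\|$, condition (6) holds with $L^2=O(\alpha^2m^{11/3}/\gamma^4)$. The resulting barrier is determinantal. □

A suitable choice of the base point gives a bound in terms of the index alone.

**Corollary 5.1** *Let $C$ be bounded and strictly feasible as above. If $m\ge1$ and $\operatorname{ind}S(2x-y)\le m$ for all $x,y\in C$, then the interior of $C$ has a self-concordant barrier with parameter $O(m^6)$.*

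**Proof:** If $\dim V\le m$, use $-\ln\det S$. Otherwise, let $\Delta_p(x)$ be the product of the $p$ largest singular values of $S(x)$. It equals the supremum of the determinants of the $p$-dimensional compressions of $S(x)$.

For $x\in C/2$ we have $S(x)\succeq I/2$. We also have $\sigma_{m+1}(S(x))\le2$, because $2I-S(x)=S(-x)$ has index at most $m$. Choose $o\in C/2$ at which $\Delta_{m+1}$ is at least half its supremum over $C/2$.

Let $y\in C/2$ and $v\ne0$, and put $\beta:=\langle S(y)v,v\rangle/\langle S(o)v,v\rangle$. The point $o':=((m+1)o+y)/(m+2)$ lies in $C/2$, and

$$S(o')=\frac{m+1}{m+2}\Big(S(o)+\frac{S(y)}{m+1}\Big).$$

Given an $m$-dimensional subspace $U$, choose an $(m+1)$-dimensional subspace $U'$ that contains $U$ and $v$. Then

$$\det S(o')|_{U'}\ge\frac1e\Big(1+\frac\beta{m+1}\Big)\det S(o)|_{U'}\ge\frac1{2e}\Big(1+\frac\beta{m+1}\Big)\det S(o)|_U .$$

Take the supremum over $U$. Since $\Delta_m(o)\ge\Delta_{m+1}(o)/2$ and $\Delta_{m+1}(o')\le2\Delta_{m+1}(o)$, we obtain $\beta\le8e(m+1)$. Thus

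$$S(x)\preceq2S(x/2)\preceq16e(m+1)S(o)\qquad(x\in C).$$

Now normalize the pencil at $o$. Then $\alpha=O(m)$. Condition (a) holds with $\gamma=1/2$, because $2S(x)-S(o)=S(2x-o)$. Theorem 5.1 gives the result. □

## 6 Algorithm and complexity

We return to (1). Let $F$ be the barrier of Theorem 4.1, with parameter $\nu=O(m)$. Its Hessian is bounded and coercive at each point, so Newton directions are well defined. For $\mu>0$, define

$$\Delta(\mu,x):=-F''(x)^{-1}\big(c/\mu+F'(x)\big),\qquad \delta(\mu,x):=\|\Delta(\mu,x)\|_x .$$

The gradient $F'(x)$ involves only the eigenpairs of $T(x)$ below $1$, of which there are at most $9m$. We use the standard short-step method.

**Algorithm 6.1** *Given $\mu>0$, an interior point $x$ with $\delta(\mu,x)\le1/9$, and $\epsilon>0$, repeat the following while $2\nu\mu>\epsilon$:*

1. *Set $\mu:=\mu/\big(1+1/(8\sqrt\nu)\big)$.*
2. *Set $x:=x+\Delta(\mu,x)$.*

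**Theorem 6.1** *Under Assumptions 2.1 and 2.2, Algorithm 6.1, started at $\mu=\mu_0$, returns a feasible point within $\epsilon$ of the optimal value of (1) after $O(\sqrt m\,\ln(2+m\mu_0/\epsilon))$ Newton iterations.*

**Proof:** We use two standard estimates [13, Chapter 4]. A Newton step with decrement $\delta<1$ remains in the domain and has new decrement at most $(\delta/(1-\delta))^2$. A point with $\delta(\mu,x)\le1/9$ has objective error at most $2\nu\mu$. Both estimates extend to $E$ by restricting $F$ to the finite-dimensional span of the iterate, its Newton direction, and a test vector.

Step 1 raises the decrement to at most $\frac98\cdot\frac19+\frac18=\frac14$. Step 2 returns it to at most $1/9$. The iteration bound follows from the rate at which $\mu$ decreases. □

## 7 Lower bounds and applications

The next lemma uses the random-sign argument of Bubeck, Cohen, Lee and Li [14, Lemma 11].

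**Lemma 7.1** *Let $\Omega$ have a self-concordant barrier with parameter $\nu$. Let $x^0\in\Omega$ and $\kappa>0$. Suppose that vectors $h_1,\dots,h_N$ satisfy, for all signs $\varepsilon_j$ and all $i$,*

$$x^0+2\sum_j\varepsilon_jh_j\in\overline\Omega,\qquad x^0+\sum_{j<i}\varepsilon_jh_j-\kappa h_i\notin\Omega .$$

*Then $\nu\ge N\omega(1/\kappa)/\ln2$.*

**Proof:** Choose the signs independently and uniformly, and put $y_i:=x^0+\sum_{j\le i}\varepsilon_jh_j$. By convexity, $y_i\in\Omega$. Fact (F1) gives $\|h_i\|_{y_{i-1}}\ge1/\kappa$. Averaging (F2) over $\varepsilon_i$ then gives

$$\mathbb EF(y_i)\ge\mathbb EF(y_{i-1})+\omega(1/\kappa).$$

On the other hand, $F(y_N)\le F(x^0)+\nu\ln2$ by (F3). □

The order in Theorem 4.1 is therefore optimal. Take $E=\mathbb R^m$ and $S(x)=\operatorname{diag}(x)$. Lemma 7.1 applies with $x^0=(1,\dots,1)/(2\sqrt m)$, $h_i=e_i/(4\sqrt m)$ and $\kappa=2$. It shows that every barrier has parameter at least $m\,\omega(1/2)/\ln2$.

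Our first application has infinitely many variables and a constraint of infinite order. Let $Q=(0,1)^d$, and let $C_\rho$ be the set of real potentials $x\in L^2(Q)$ such that $\|x\|_{L^2}\le\rho$ and

$$\int_Q\big(|\nabla u|^2+x|u|^2\big)\ge0\qquad\text{for all }u\in H_0^1(Q).$$

This is the linear stability constraint for the equation $\partial_tu=\Delta u-xu$ with Dirichlet boundary conditions.

**Theorem 7.1** *For $d\in\{3,4\}$ and $\rho\ge1$, the optimal parameter of a self-concordant barrier on the interior of $C_\rho$ lies between two positive absolute multiples of $\rho^{d/2}$.*

**Proof:** Take $V=H_0^1(Q)$ with the Dirichlet inner product, and define $\langle A(x)u,u\rangle:=\int x|u|^2$. The embedding $H_0^1(Q)\subset L^4(Q)$ shows that $A$ is bounded. The constraint is $I+A(x)\succeq0$.

The Cwikel–Lieb–Rozenblum inequality [15, Theorem XIII.12] states that, for $d\ge3$, the operator $-\Delta+x$ on $\mathbb R^d$ has at most $c_d\int|x|^{d/2}$ negative eigenvalues. Extending functions by zero and using Hölder's inequality, we get

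$$\operatorname{ind}(I+A(x))\le c_d(2\rho)^{d/2}\qquad(\|x\|_{L^2}\le2\rho).$$

After rescaling the ball, Theorem 4.1 gives the upper bound.

For the lower bound, put $p:=\lceil\sqrt\rho\,\rceil$ and divide $Q$ into $N=p^d$ equal cubes $Q_i$. Take $x^0\equiv\rho/2$ and $h_i=(\rho/8)\mathbf 1_{Q_i}$. Each function $x^0+2\sum\varepsilon_ih_i$ takes values in $[\rho/4,3\rho/4]$, so it belongs to $C_\rho$.

The first Dirichlet eigenvalue of $Q_i$ is $d\pi^2p^2\le16\pi^2\rho<158\rho$. With $\kappa=1300$, the potential $x^0+\sum_{j<i}\varepsilon_jh_j-\kappa h_i$ equals $-162\rho$ on $Q_i$ and is therefore infeasible. Lemma 7.1 shows that $\nu$ is at least a constant multiple of $N\ge\rho^{d/2}$. □

The optimal parameter thus has the order of Weyl's law for the number of Dirichlet eigenvalues below $\rho$. When $d=4$, the operator $A(1)$ is not Hilbert–Schmidt, so Carleman's determinant is not defined on all of $C_\rho$.

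Our second application shows a gain in finite dimensions, with an explicit barrier. Let $\mathcal M$ be a linear map from real symmetric $k\times k$ matrices to $\mathbb R^n$. The low-rank recovery problem

$$\min_{X\succeq0}\ \|\mathcal M(X)-b\|+\tau\operatorname{tr}X$$

has the Lagrangian dual

$$\max\ \langle b,y\rangle\quad\text{s.t.}\quad \tau I-\mathcal M^*(y)\succeq0,\qquad\|y\|\le1. \tag{11}$$

**Corollary 7.1** *Suppose that $\|\mathcal M(X)\|\le K\|X\|_2$ whenever $\operatorname{rank}X\le r$, where $r\ge1$ and $K>0$. Let $\tau\ge2K/\sqrt r$. Then (7), with $T(y)=4(I-\mathcal M^*(y)/\tau)$ and $L=2\sqrt r$, is a self-concordant barrier for (11) with parameter $c_1(5r+1)$.*

**Proof:** Pairing $\mathcal M^*(y)$ with its best rank-$r$ approximation gives

$$\sum_{l\le r}\sigma_l(\mathcal M^*(y))^2\le K^2\|y\|^2.$$

For $\|y\|<1$, fewer than $r$ eigenvalues of $\mathcal M^*(y)$ can therefore exceed $\tau/2$. Hence $\mathsf n(T(y),2)\le r$. The same estimate gives $\|4\mathcal M^*(h)/\tau\|_{(r)}\le2\sqrt r\,\|h\|$. Theorem 3.1 applies. □

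The hypothesis on $\mathcal M$ is the upper half of the restricted isometry property [16]. The short-step method for (11) then takes $O(\sqrt r)$ iterations per digit of accuracy. The general barriers cited in Section 1 give $\sqrt{\min\{n,k\}}$, up to logarithmic factors.

## 8 Concluding remarks and future research

We have answered the question of [1] for operator inequalities of finite Morse index. On a Hilbert ball, the index over the doubled ball takes the place of the matrix order in the barrier parameter, up to an absolute constant. For bounded, strictly feasible spectrahedra, the uniform Fredholm property decides whether a determinantal barrier can have finite parameter.

The results have three limits. First, we count Newton iterations, not arithmetic operations. The operator $R$ in Theorem 4.1 comes from approximately maximizing $\Phi$, and we do not claim that it can be found in polynomial time. No such search is needed when (6) can be checked directly, as in Corollary 7.1. Second, Theorem 5.1 concerns a given pencil and determinantal barriers only. Repeating a matrix inequality infinitely often destroys the Fredholm property without changing the feasible set. Third, scenario-wise constraints over a nonatomic probability space generally have infinite index and are not covered.

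Two questions remain open here. Can $O(m^6)$ in Corollary 5.1 be reduced to $O(m)$? Can the projection of Lemma 4.1 be built during path following while keeping the iteration count of Theorem 6.1?
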